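# Order-Optimal Sparse One-Time Sensing of DCT- and Hadamard-Sparse Plaintexts With Secret Gain Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how well compressed sensing with secret sparse matrices can hide a plaintext. The matrices are $M\times N$ with at most $q$ nonzero entries per row on average, and their entries may have arbitrary values and dependence. We require bounded power, noise no stronger than the signal, and a fixed fraction of measurements within a constant factor of their nominal size. The plaintexts are $K$-sparse in the discrete cosine or the Walsh–Hadamard basis, with energies in $[\gamma,1]$. For $K\ge4$ and $K\log N\lesssim q\lesssim N$, we prove that the smallest achievable distinguishing advantage over $T$ encryptions has order
$$\min\{1,\sqrt T\,(K/q+1-\gamma)\},$$
whatever the number $M\le N$ of measurements. If the rows are independent, the lower bound holds with $MT$ in place of $T$. The optimum is attained, with ideal randomness, by multiplying the rows of a sparse Gaussian matrix by gains whose distribution is itself secret. Bipolar entries suffice when noise is present and $q$ satisfies a stronger, noise-dependent condition. Under the same requirements, and for $K\ge4$ and $q\lesssim N$, no orthonormal basis brings the advantage below order $1/(q\sqrt N)$.

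## I. Introduction

A cryptosystem based on compressed sensing (CS) encrypts a sparse plaintext by multiplying it by a secret $M\times N$ matrix. A recipient who knows the matrix decrypts by sparse recovery. In *one-time sensing* (OTS), every plaintext receives a new matrix. Since the cost of this multiplication is governed by the number of nonzero entries, one would like to know how much secrecy a given number of them can provide.

Rachlin and Baron [1] observed that such encryption is not perfectly secret. Bianchi *et al.* [2] proved that a dense Gaussian matrix reveals only the plaintext energy, and also examined other matrices with independent entries. For dense bipolar matrices, Cambareri *et al.* [3] showed that a single measurement approaches a Gaussian at rate $O(1/N)$ for most plaintexts. Yu [4] bounded the distinguishing advantage for plaintexts of unequal energy, and these bounds deteriorate as $M$ grows. To hide the energy, Testa *et al.* [5] multiplied the ciphertext by one secret scalar.

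Cho and Yu [6] introduced the sparse OTS (S-OTS) cryptosystem, whose rows have $q\ll N$ bipolar entries. Under a Gaussian approximation, they obtained a bound on the advantage that vanishes for equal energies and otherwise grows with $M$. These analyses concern particular ensembles of matrices. To our knowledge, the best possible secrecy at a given row weight has not been determined.

In this paper, we determine it up to constant factors for the discrete cosine transform (DCT) and the Walsh–Hadamard transform (WHT) bases, the two bases most favorable to the analysis in [6]. We consider all schemes that meet the sparsity, power, and nondegeneracy requirements of Section II.B, in the range $K\ge4$ and $K\log N\lesssim q\lesssim N$. A ciphertext only attack (COA) achieves advantage of order $\min\{1,\sqrt T(K/q+1-\gamma)\}$ against every such scheme. Against independent rows, $T$ can be replaced by $MT$.

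Our main construction shows that this growth with $M$ can be removed entirely. The plaintext affects the shape of the distribution of a sparse measurement, and a common scalar as in [5] leaves this shape untouched. We instead give every row its own gain, drawn from a secret distribution with $O(\log N)$ random parameters. Up to a very small error, changing the plaintext then has the same effect as a short translation of these parameters. More measurements only help an adversary to learn the translated parameters, which say little about the translation.

Several tools are classical. The attack uses the Fourier expression for the $U^2$ norm [7]. The construction uses a saddle point estimate in the manner of Daniels [8], and draws on the mixture priors and the squared-cosine prior of minimax statistics [9]. Decryption is analyzed by Mendelson's small ball method [10].

Section II describes the model and the construction. Section III gives the lower bounds, and Section IV the matching upper bound. Section V concludes, and the longer proofs are in the Appendix.

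## II. System Model

### A. Notations

The letters $c,C$ denote positive absolute constants, and $c_\beta>0$ depends only on $\beta$. Their values may change from line to line. Throughout, $M,q\le N$, and $N$ exceeds an absolute constant. Logarithms are natural, $\|\cdot\|$ is the $l_2$-norm, $a^\pm=\max\{\pm a,0\}$, and $d_{\rm TV}$ is the total variation distance.

An orthogonal matrix $\mathbf\Psi$ has rows $\boldsymbol\psi^{(k)}$ and coherence $\mu=\sqrt N\max|\psi_{k,j}|\ge1$. A vector $\mathbf x$ is $K$-sparse if $\|\mathbf\Psi\mathbf x\|_0\le K$. The WHT has $\mu=1$, with $N$ a power of two. The DCT has $\mu\le\sqrt2$. Its rows are proportional to $(\cos k\vartheta_j)_{j=1}^N$ for $0\le k<N$, where $\vartheta_j=\pi(2j-1)/(2N)$. We put
$$\delta=\mu^2K/q,$$
so that every $K$-sparse $\mathbf x$ satisfies $Nx_j^2/q\le\delta\|\mathbf x\|^2$.

### B. Sparse One-Time Sensing Schemes

A plaintext is a $K$-sparse vector with $\gamma\le\|\mathbf x\|^2\le1$. After multiplying the model of [6] by $\sqrt M$, the $t$-th ciphertext is
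$$\mathbf y_t=\mathbf A_t\mathbf x_t+\sigma\mathbf n_t,\qquad t=1,\dots,T,$$
with independent $\mathbf n_t\sim\mathcal N(\mathbf0,\mathbf I)$. We assume $0\le\sigma\le1$. The maximum plaintext-to-noise ratio is $\sigma^{-2}$.

A *scheme* is any joint distribution of $\mathbf A_1,\dots,\mathbf A_T$, independent of the plaintexts and the noise.

**Definition 1.** A scheme is $(q,\beta)$-*admissible* if, for each $t$, a uniformly chosen row $\mathbf a$ of $\mathbf A_t$ satisfies the following.

- A1) $\mathbb E\|\mathbf a\|_0\le q$.
- A2) $\mathbb E\|\mathbf a\|^2\le N$.
- A3) $\Pr[\frac12\le|\langle\mathbf a,\mathbf x\rangle|\le4]\ge\beta$ for every $K$-sparse unit vector $\mathbf x$.

A2 is the normalization of [6]. Some condition like A3 is needed, since the zero matrix hides everything. By Hölder's inequality, A1 and A2 give
$$\mathbb E\|\mathbf a\|_{4/3}^{4/3}\le q^{1/3}N^{2/3}.\tag{1}$$

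For example, let the support of $\mathbf s$ be a uniform $q$-subset, or let it contain each index independently with probability $q/N$. Fill it with independent fair signs or standard Gaussians. For a unit vector $\mathbf v$ with $N\|\mathbf v\|_\infty^2\le q$, put $Y=\sqrt{N/q}\,\langle\mathbf s,\mathbf v\rangle$. The variance $V$ of $Y$ given the support has mean $1$ and variance at most $1$, so $\mathbb EY^4\le3\mathbb EV^2\le6$. The Paley–Zygmund and Markov inequalities yield
$$\Pr[\tfrac12\le|Y|\le4]\ge\tfrac9{96}-\tfrac6{256}>\tfrac1{15}.\tag{2}$$
Thus the S-OTS cryptosystem with an ideal keystream is $(q,\frac1{15})$-admissible for $q\ge\mu^2K$.

### C. Masked One-Time Sensing (M-OTS) Cryptosystem

*1) Gain distributions:* Let $R=5\sqrt{\log N}$ and $J=\lceil R^2\rceil$. Let $\mathcal A$ be the class of functions $\Theta$ that are analytic near the disk $|z|\le3R$, have real Taylor coefficients, and satisfy
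$$\Theta(0)=0,\qquad|\Theta'(0)|\le2,\qquad|\Theta''(z)-1|\le\tfrac1{10}\quad(|z|\le3R).$$
Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define
$$f_\Theta(u)=\frac1{2\pi}\int\chi(\tau/R)\,e^{\Theta(i\tau)-i\tau u}\,d\tau.\tag{3}$$
This is a real Schwartz function with integral $1$. Let $\pi_\Theta$ be the probability density proportional to $f_\Theta^+$ on $[-R,R]$ and zero elsewhere. Lemma 1 says that $\Theta$ acts approximately as its cumulant generating function.

**Lemma 1.** For every $\Theta\in\mathcal A$, we have $|f_\Theta(u)|\le Cu^{-2}$ and $\|f_\Theta-\pi_\Theta\|_1\le CN^{-5}$. Moreover, for $|u|\le R$,
$$ce^{-u^2}-CN^{-10}\le\pi_\Theta(u)\le Ce^{-0.4u^2}.\tag{4}$$

*Proof:* See Appendix A.

By (4), we can fix an absolute constant $u_0\ge0$ with $\int e^u\pi_\Theta(u)\,du\le e^{u_0}$ for all $\Theta\in\mathcal A$. For $\boldsymbol\theta\in\mathbb R^J$, put
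$$\Theta_{\boldsymbol\theta}(z)=\frac{z^2}2+\sum_{j=1}^J\rho_j\theta_jz^j,\qquad\rho_1=1,\quad\rho_j=\frac{(6R)^{2-j}}{200}\ \ (j\ge2).$$
Since $\sum_{j\ge2}j(j-1)2^{2-j}=16$,
$$|\theta_1|\le2\ \text{ and }\ \sup_{j\ge2}|\theta_j|\le\tfrac54\quad\Longrightarrow\quad\Theta_{\boldsymbol\theta}\in\mathcal A.\tag{5}$$
This implication also holds when the sum has infinitely many terms.

*2) Secret matrix construction:* Each encryption uses fresh ideal randomness, shared with the recipient, as follows.

1. Draw $\theta_1,\dots,\theta_J$ independently from the density $\cos^2(\pi\theta/2)$ on $[-1,1]$.
2. Given $\boldsymbol\theta$, draw $U_1,\dots,U_M$ independently from $\pi_{\Theta_{\boldsymbol\theta}}$.
3. Draw an $M\times N$ matrix $\mathbf S$ with independent entries, each nonzero with probability $q/N$.
4. Set $\mathbf A=\sqrt{N/q}\;{\rm diag}\big(e^{(U_i-u_0)/2}\big)\,\mathbf S$.

There are two versions, where $C_1$ is a sufficiently large absolute constant.

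- **(G)** The nonzero entries of $\mathbf S$ are standard Gaussian, and $q\ge C_1\mu^2K\log N$.
- **(B)** They are fair signs, $\sigma>0$, and $q\ge\mu^2K\sigma^{-2}e^{6\sqrt{\log N}}$.

In both versions, $\delta R^2$ may be assumed smaller than any given absolute constant.

### D. Recovery Guarantee and Complexity

**Theorem 1.** Under (G) or (B), the M-OTS cryptosystem is $(q,\beta_0)$-admissible for an absolute constant $\beta_0>0$. If $M\ge CK\log N$, then $l_1$-minimization returns $\widehat{\mathbf x}$ with $\|\widehat{\mathbf x}-\mathbf x\|\le C\sigma$, with probability at least $1-Ce^{-cM}$.

*Proof:* See Appendix B.

**Remark 1.** In version (B), applying the matrix takes at most $qM$ additions on average and $M$ multiplications. Generating it costs more than in [6], because each row has its own support and a real-valued gain.

## III. Security Limits Against COA

### A. Security Measure

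We use the indistinguishability experiment of [6], with two sequences of $T$ plaintexts in place of two plaintexts. Let ${\rm Adv}_T$ be the supremum, over all pairs of sequences, of the total variation distance between the resulting distributions of $(\mathbf y_1,\dots,\mathbf y_T)$. The optimal success probability in the experiment is $\frac12+\frac12{\rm Adv}_T$.

### B. Lower Bounds

**Theorem 2.** Let $\mathbf\Psi$ be the DCT or the WHT basis, and let $4\le K\le q\le c_\beta N$. Every $(q,\beta)$-admissible scheme satisfies
$${\rm Adv}_T\ge c_\beta\min\{1,\sqrt T\,(K/q+1-\gamma)\}.\tag{6}$$
If its $MT$ rows are mutually independent, then
$${\rm Adv}_T\ge c_\beta\min\{1,\sqrt{MT}\,(K/q+1-\gamma)\}.\tag{7}$$

*Proof:* See Appendix C.

**Remark 2.** For the term $K/q$, the attack combines four localized waveforms with random coefficients and predicts the sign of the product of the coefficients. The attack behind (6) is efficient and does not use the distribution of the matrices. It therefore also applies to admissible schemes driven by a keystream generator, however often the key is renewed.

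The approximate upper bound in [6, Theorem 2] is zero at $\gamma=1$. By (6), no admissible choice of supports or entries attains that value in this range. The next theorem shows that changing the basis cannot make the advantage negligible either.

**Theorem 3.** Let $\mathbf\Psi$ be any orthonormal basis, $K\ge4$, and $q\le c_\beta N$. Even for $\gamma=1$, every $(q,\beta)$-admissible scheme satisfies
$${\rm Adv}_1\ge\frac{c_\beta}{q\sqrt N}.$$

*Proof:* See Appendix D.

## IV. Security Analysis of the M-OTS Cryptosystem

### A. Indistinguishability Analysis

When $\Theta_{\boldsymbol\theta}\in\mathcal A$, let $P_{\boldsymbol\theta}$ be the distribution of $e^{(U-u_0)/2}Z+\sigma Z'$, where $U\sim\pi_{\Theta_{\boldsymbol\theta}}$ and $Z,Z'\sim\mathcal N(0,1)$ are independent. This family does not involve the plaintext.

**Lemma 2.** Assume (G) or (B), and let $\mathbf x$ be $K$-sparse with $\frac12\le\|\mathbf x\|^2\le1$. There is a vector $\boldsymbol\Delta(\mathbf x)\in\mathbb R^J$ with
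$$\|\boldsymbol\Delta(\mathbf x)\|\le C(\delta+1-\|\mathbf x\|^2)$$
such that the following holds for every $\boldsymbol\theta\in[-1,1]^J$. The function $\Theta_{\boldsymbol\theta+\boldsymbol\Delta(\mathbf x)}$ belongs to $\mathcal A$, and the distribution of one ciphertext entry given $\boldsymbol\theta$ is within $CN^{-3}$ of $P_{\boldsymbol\theta+\boldsymbol\Delta(\mathbf x)}$ in total variation.

*Proof:* See Appendix E.

**Theorem 4.** For any orthonormal basis, the M-OTS cryptosystem under (G) or (B) satisfies
$${\rm Adv}_T\le C\sqrt T\,(\mu^2K/q+1-\gamma).$$

*Proof:* Since $\delta\ge1/N$, the claim is trivial unless $T\le N^2$ and $\gamma\ge\frac12$. Given $\boldsymbol\theta_1,\dots,\boldsymbol\theta_T$, the $MT$ ciphertext entries are independent. Replacing their distributions by those of Lemma 2 costs at most $CMTN^{-3}\le C\sqrt T\delta$ in total variation.

After this replacement, the ciphertexts are generated from $(\boldsymbol\theta_t+\boldsymbol\Delta(\mathbf x_t))_{t\le T}$ by a channel that does not depend on the plaintexts. It suffices to compare two translates of the distribution of $(\boldsymbol\theta_t)_{t\le T}$.

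Write $d_{\rm H}^2(p,p')=\frac12\int(\sqrt p-\sqrt{p'})^2$. For the squared-cosine density, $\sqrt p$ is absolutely continuous on $\mathbb R$, and $\int((\sqrt p)')^2=\pi^2/4$. A translation by $s$ therefore gives $d_{\rm H}^2\le\pi^2s^2/8$. Since $d_{\rm H}^2$ is subadditive over products and $d_{\rm TV}\le\sqrt2\,d_{\rm H}$, the distance between the two translates is at most
$$\frac\pi2\Big(\sum_{t=1}^T\|\boldsymbol\Delta(\mathbf x_t)-\boldsymbol\Delta(\mathbf x_t')\|^2\Big)^{1/2}\le C\sqrt T(\delta+1-\gamma).\qquad\square$$

### B. Optimal Row Weight

Theorems 1, 2, and 4 combine as follows.

**Corollary 1.** Fix $0<\beta\le\beta_0$. For the DCT or the WHT basis, let $K\ge4$ and $CK\log N\le q\le c_\beta N$. Up to factors depending only on $\beta$, the infimum of ${\rm Adv}_T$ over all $(q,\beta)$-admissible schemes is
$$\min\{1,\sqrt T\,(K/q+1-\gamma)\}.$$

**Remark 3.** In this range, take $\gamma=1$ and a small target advantage $\varepsilon$. A row weight of order $K\sqrt T/\varepsilon$ is necessary and sufficient. Independent rows need at least order $K\sqrt{MT}/\varepsilon$, so the secret gain distribution saves a factor of order at least $\sqrt M$.

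## V. Conclusion

For admissible schemes and DCT- or WHT-sparse plaintexts, we found the optimal order of the distinguishing advantage in the range of Corollary 1. Sparsity costs $K/q$ in a single encryption. This cost must accumulate over encryptions, but it need not accumulate over the measurements of one encryption.

The constants are large and have not been optimized, so the construction is not a parameter recommendation. Finite-precision gains and key recovery from a concrete keystream generator are not treated here.

## Appendix

### A. Proof of Lemma 1

Put $\ell(z)=\Theta(z)-zu$, which is convex on $[-2R,2R]$ and vanishes at $0$. For real $a,\tau\in[-2R,2R]$, Taylor's formula gives
$$\ell(a+i\tau)=\ell(a)+i\tau\ell'(a)-\tau^2/2+E_a(\tau),\qquad|E_a(\tau)|\le\tau^2/20.$$
In particular, $|e^{\Theta(i\tau)}|\le e^{-0.45\tau^2}$. Since $|\Theta'(i\tau)|\le2+1.1|\tau|$, two integrations by parts in (3) give $|f_\Theta(u)|\le Cu^{-2}$.

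Suppose that $\ell(a)\le0$, so that $\ell\le0$ between $0$ and $a$. Discard the range $|\tau|>R$ in (3), and move the remaining segment to ${\rm Re}\,z=a$. The discarded range and the horizontal sides contribute $O(Re^{-0.45R^2})$. Hence
$$f_\Theta(u)=\frac{e^{\ell(a)}}{2\pi}\int_{-R}^Re^{i\tau\ell'(a)-\tau^2/2+E_a(\tau)}d\tau+O(e^{-0.4R^2}).\tag{8}$$

For $|u|\le R$, choose $a\in[-2R,2R]$ with $\ell'(a)=0$. It exists because $\Theta''\ge0.9$ and $|\Theta'(0)|\le2$. The bounds on $\Theta''$ give
$$-\frac{(u-\Theta'(0))^2}{1.8}\le\ell(a)\le-\frac{(u-\Theta'(0))^2}{2.2}.$$
The integral in (8) is real by symmetry. It lies in $[2,3]$, because
$$\int_{\mathbb R}e^{-\tau^2/2}(e^{\tau^2/20}-1)\,d\tau=\sqrt{2\pi}\,(0.9^{-1/2}-1)<0.14.$$
As $e^{-0.4R^2}=N^{-10}$, this proves (4) with $f_\Theta$ in place of $\pi_\Theta$.

For $|u|>R$, choose $a=R\,{\rm sgn}\,u$. Then $\ell(a)\le2R+0.55R^2-R^2\le-0.4R^2$, so $|f_\Theta(u)|\le C\min\{N^{-10},u^{-2}\}$. Thus the negative part of $f_\Theta$ and its part outside $[-R,R]$ have $L^1$-norm at most $CN^{-5}$. Removing them and normalizing proves the lemma. $\square$

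### B. Proof of Theorem 1

A1 is immediate, and A2 follows from the choice of $u_0$. For A3, condition on an unmasked measurement $Y$ with $|Y|\in[\frac12,4]$. The values of $u$ for which $e^{(u-u_0)/2}|Y|\in[\frac12,4]$ form an interval of length $2\log8$ in a fixed bounded set. Hence (2) and (4) give A3.

By (4), $\Pr[U_i\ge0\mid\boldsymbol\theta]\ge c$. With probability $1-Ce^{-cM}$, the recipient can select $m=\lceil c'M\rceil$ rows with $U_i\ge0$, for an absolute $c'>0$. Dividing out their gains leaves $\mathbf B\mathbf x+\mathbf e$. Here $\mathbf B$ has $m$ independent unmasked rows, and $\|\mathbf e\|\le2e^{u_0/2}\sigma\sqrt m$ with probability $1-e^{-cm}$.

Minimize $\|\mathbf\Psi\widehat{\mathbf x}\|_1$ subject to this tolerance. By the usual cone inequality, the error is a multiple of an element of
$$\mathcal E=\{\mathbf v:\|\mathbf v\|=1,\ \|\mathbf\Psi\mathbf v\|_1\le2\sqrt K\}.$$
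It suffices to show that $\inf_{\mathcal E}\|\mathbf B\mathbf v\|\ge c\sqrt m$.

For independent copies $\mathbf b_i$ of a symmetric random row, [10, Proposition 5.1] gives, with probability at least $1-e^{-s^2/2}$,
$$\inf_{\mathcal E}\|\mathbf B\mathbf v\|\ge\frac{\sqrt m}4\inf_{\mathcal E}\Pr[|\langle\mathbf b_1,\mathbf v\rangle|\ge\tfrac12]-2\,\mathbb E\sup_{\mathcal E}\langle\mathbf h,\mathbf v\rangle-\frac s4,$$
where $\mathbf h=m^{-1/2}\sum_i\mathbf b_i$. On $\mathcal E$ we have $N\|\mathbf v\|_\infty^2\le4\mu^2K\le q$, so (2) applies to the first term. With $p=q/N$ and $\lambda=\sqrt{\log2N}$,
$$\mathbb Ee^{\pm\lambda(\mathbf\Psi\mathbf h)_k}\le\prod_j\Big(1+p\big(e^{\lambda^2\psi_{k,j}^2/(2pm)}-1\big)\Big)^m\le e^{\lambda^2},$$
since the inner exponents are at most $1$. Therefore $\mathbb E\|\mathbf\Psi\mathbf h\|_\infty\le2\lambda$, and the expected supremum is at most $4\sqrt{K\log2N}$. Taking $s=\sqrt m/30$ completes the proof. $\square$

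### C. Proof of Theorem 2

We first show how to combine weak predictions.

**Lemma 3.** Let $B_1,\dots,B_n\in\{\pm1\}$ be independent with means $\alpha_t$. Put $S=n^{-1/2}\sum_tB_t$ and $L_\pm=n^{-1/2}\sum_t\alpha_t^\pm$. Then $\mathbb E\tanh S\ge-e^4L_-$. If $L_+\ge2e^8L_-$, then $\mathbb E\tanh S\ge c\min\{1,L_+\}$.

*Proof:* Let $H(s)=\mathbb E_s\tanh S$, where the means are $s\alpha_t$. Then $H(0)=0$. Changing $B_t$ from $-1$ to $1$ increases $\tanh S$ by $2n^{-1/2}{\rm sech}^2\zeta$ for some $\zeta$ with $|\zeta-S|\le2$. Since $|(\log{\rm sech}^2)'|\le2$,
$$H'(s)\ge(e^{-4}L_+-e^4L_-)\,\mathbb E_s\,{\rm sech}^2S.$$
This proves the first claim. Under the second hypothesis, $H'\ge0$. For $s\le\min\{1,1/L_+\}$, the mean and the variance of $S$ lie in $[0,1]$, so $H'(s)\ge cL_+$. Integration gives the second claim. $\square$

*1) Localized waveforms:* We construct an integer $b\in[K/16,K]$, a finite abelian group $\Gamma$, and $K/4$-sparse vectors $\mathbf v_{r,\omega}$, for $1\le r\le b$ and $\omega\in\Gamma$, with two properties. Fourier coefficients on $\Gamma$ are defined by averaging, and their norms by summing.

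- W1) For uniform $r$ and a uniform solution of $\omega_1+\omega_2=\omega_3+\omega_4$, the four vectors $\mathbf v_{r,\omega_l}$ are orthonormal with probability at least $1-Cb/N$.
- W2) For every $\mathbf a$, the functions $g_r(\omega)=\langle\mathbf a,\mathbf v_{r,\omega}\rangle$ satisfy
$$\frac1b\sum_r\|\widehat g_r\|_{4/3}^{4/3}\le Cb^{-1/3}N^{-2/3}\|\mathbf a\|_{4/3}^{4/3}.$$

Note that the $\omega_l$ in W1 are uniform and pairwise independent.

For the WHT, let $b$ be the largest power of two not exceeding $K/4$. Split the coordinates into $b$ dyadic blocks, and identify each with $\Gamma=\mathbb Z_2^{\log_2(N/b)}$. Let $\mathbf v_{r,\omega}$ be the normalized character $\omega$ on block $r$, and zero elsewhere. It is $b$-sparse by the tensor structure of the WHT. Distinct characters are orthogonal, which gives W1. The coefficients of $g_r$ are $\sqrt{b/N}\,a_j$ for $j$ in block $r$, which gives W2.

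For the DCT, let $b=\lfloor(K+4)/8\rfloor$, $\Gamma=\mathbb Z_{4N}$, and $\nu_r=\pi(r-\frac12)/b$. Define
$$w_r(\vartheta)=b^{-1/2}\Big(1+2\sum_{k=1}^{b-1}\cos k\nu_r\cos k\vartheta\Big),\qquad\mathbf v_{r,\omega}(j)=\sqrt{2/N}\,w_r(\vartheta_j)\cos\omega\vartheta_j.$$
For every integer $k$, the vector $(\cos k\vartheta_j)_j$ is a multiple of a DCT row. Hence $\mathbf v_{r,\omega}$ has sparsity at most $2b-1\le K/4$.

The cosine polynomial $w_r^2$ has degree at most $2b-2$, and its constant term is $b^{-1}(1+2\sum_{k=1}^{b-1}\cos^2k\nu_r)=1$. Also, $\sum_j\cos k\vartheta_j=0$ unless $2N$ divides $k$. The four vectors are therefore orthonormal whenever all $2\omega_l$ and all $\omega_l\pm\omega_{l'}$, $l\ne l'$, are at distance at least $2b$ from $2N\mathbb Z$. This proves W1.

The coefficients of $g_r$ are $a_jw_r(\vartheta_j)/\sqrt{2N}$, at the distinct frequencies $\pm(2j-1)$. Moreover,
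$$2\sqrt b\,w_r(\vartheta)=D(\vartheta-\nu_r)+D(\vartheta+\nu_r),$$
where the Dirichlet kernel obeys $|D(\vartheta)|\le\min\{2b,\pi/|\vartheta|\}$ on $[-\pi,\pi]$. The points $\pm\nu_r$ have spacing $\pi/b$. Thus $\sum_r|w_r(\vartheta)|^{4/3}\le Cb^{2/3}\sum_{k\ge1}k^{-4/3}$, which proves W2.

*2) Sparsity forces a correlation:* Let $F(u)=(1-\cos u)/u$, with $F(0)=0$, so that $|F|\le1$. Fix all the matrices. Let $Q_t$ be the average, over $r$ and the rows of $\mathbf A_t$, of
$$\|\widehat{F\circ g_r}\|_4^4=\mathop{\mathbb E}_{\omega_1+\omega_2=\omega_3+\omega_4}\ \prod_{l=1}^4F(g_r(\omega_l)).\tag{9}$$
Put $Q=T^{-1}\sum_tQ_t$. Let $X$ and $Y$ be the averages of $\mathbb E_\omega(1-\cos g_r(\omega))$ and of $\|\widehat g_r\|_{4/3}^{4/3}$, respectively, over $r$ and all $MT$ rows. Since $uF(u)=1-\cos u$, Parseval's identity and Hölder's inequality give
$$X\le Y^{3/4}Q^{1/4}.$$

Now let the matrices be random. By W1, at least half of the $\mathbf v_{r,\omega}$ are unit vectors. Since $1-\cos u\ge0.12$ on $[\frac12,4]$, A3 gives $\mathbb EX\ge\beta/20$. As $0\le X\le2$, we obtain $\Pr[X\ge\beta/40]\ge\beta/80$. By W2 and (1), $\mathbb EY\le C(q/b)^{1/3}$. Markov's inequality for $Y$ now gives
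$$\Pr[Q\ge c\beta^7K/q]\ge\beta/160.\tag{10}$$

*3) The attack:* Let $\xi_1,\dots,\xi_4$ be independent and uniform on $[-1,1]$, and put $h=\prod_l{\rm sgn}\,\xi_l$. Since $\mathbb E[{\rm sgn}(\xi_l)e^{i\xi_lu}]=iF(u)$,
$$\mathbb E\Big[h\cos\sum_l\xi_lu_l\Big]=\prod_lF(u_l).\tag{11}$$

Fix a unit plaintext $\mathbf x^0$. Independently for each $t$, the adversary draws $\boldsymbol\xi$, and draws $r,\omega_1,\dots,\omega_4$ as in W1. If the four vectors are orthonormal, it sets $\lambda=\|\boldsymbol\xi\|\le2$ and $\mathbf x_t=\lambda^{-1}\sum_l\xi_l\mathbf v_{r,\omega_l}$, which is a $K$-sparse unit vector. On receiving $\mathbf y_t$, it draws a sign $B_t$ with mean
$$h\,e^{(\lambda^2-4)\sigma^2/2}\,\frac1M\sum_i\cos(\lambda y_{t,i}).$$
If the vectors are not orthonormal, it sets $\mathbf x_t=\mathbf x^0$ and draws a fair sign $B_t$. The two submitted sequences are $(\mathbf x_t)_t$ and $(\mathbf x^0)_t$, and the test statistic is $\tanh(T^{-1/2}\sum_tB_t)$.

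If $(\mathbf x^0)_t$ is encrypted, each $h$ is independent of $\lambda$ and of the ciphertexts. The $B_t$ are then independent fair signs, and the statistic has mean zero.

If $(\mathbf x_t)_t$ is encrypted, the $B_t$ are independent given the matrices. Noise multiplies the mean of each cosine by $e^{-\lambda^2\sigma^2/2}$. By (9), (11), and W1, the conditional means are
$$\alpha_t=e^{-2\sigma^2}Q_t+O(K/N),\tag{12}$$
where the implied constant is absolute.

By ignoring later ciphertexts, we may assume $T\le(q/K)^2$. Since $Q_t\ge0$, we always have $L_-\le C\sqrt TK/N$ in Lemma 3. For $q/N$ small enough in terms of $\beta$, the event in (10) gives $L_+\ge c_\beta\sqrt TK/q\ge2e^8L_-$. For every fixed draw of the adversary, the two means of the statistic differ by at most $2{\rm Adv}_T$. Averaging yields
$$2{\rm Adv}_T\ge c_\beta\sqrt TK/q-C\sqrt TK/N.$$
For small enough $q/N$, this proves ${\rm Adv}_T\ge c_\beta\min\{1,\sqrt TK/q\}$ for every $T$.

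*4) Unequal energies:* Draw independent fair signs $h_t$. Set $\mathbf x_t=\sqrt\gamma\,\mathbf x^0$ if $h_t=1$, and $\mathbf x_t=\mathbf x^0$ otherwise. Give $B_t$ the mean $h_tM^{-1}\sum_ie^{-y_{t,i}^2/2}$. These signs are again independent and fair when $(\mathbf x^0)_t$ is encrypted. When $(\mathbf x_t)_t$ is encrypted, their means given the matrices are
$$\alpha_t=\frac1{2M\sqrt{1+\sigma^2}}\sum_i\big(e^{-\gamma z_{t,i}}-e^{-z_{t,i}}\big),\qquad z_{t,i}=\frac{(\mathbf A_t\mathbf x^0)_i^2}{2(1+\sigma^2)}.$$
Every summand is nonnegative, and is at least $c(1-\gamma)$ if $|(\mathbf A_t\mathbf x^0)_i|\in[\frac12,4]$. By A3, with probability at least $\beta/2$, this holds for at least a fraction $\beta/2$ of the pairs $(t,i)$. Lemma 3 gives ${\rm Adv}_T\ge c_\beta\min\{1,\sqrt T(1-\gamma)\}$. Together with Step 3, this proves (6).

*5) Independent rows:* Applying (10) to each matrix alone, (12) gives $\mathbb E\alpha_t\ge c_\beta K/q$. Hence, for each $t$, some fixed $\mathbf x_t$ and $\lambda_t$ satisfy
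$$\frac1M\sum_i|m_{t,i}-m^0_{t,i}|\ge c_\beta K/q,$$
where $m_{t,i}$ and $m^0_{t,i}$ are the unconditional means of $\cos(\lambda_ty_{t,i})$ under $\mathbf x_t$ and $\mathbf x^0$. Draw a sign $B_{t,i}$ with mean
$$\tfrac12\,{\rm sgn}(m_{t,i}-m^0_{t,i})\,\big(\cos(\lambda_ty_{t,i})-m^0_{t,i}\big).$$
These $MT$ signs are independent under both sequences. They are fair under $(\mathbf x^0)_t$, and have means $\frac12|m_{t,i}-m^0_{t,i}|$ under $(\mathbf x_t)_t$. Lemma 3 with $n=MT$ gives the term $K/q$ in (7). The same argument with $\sqrt\gamma\,\mathbf x^0$ and the function $e^{-y^2/2}$ gives the term $1-\gamma$. $\square$

### D. Proof of Theorem 3

Let $\mathbf a$ be a uniformly chosen row, $\mathbf g=\mathbf\Psi\mathbf a$, and $\mathbf w=\mathbf\Psi^TF(\mathbf g)$, with $F$ from Appendix C applied to each entry. By A3,
$$\mathbb E\langle\mathbf a,\mathbf w\rangle=\sum_k\mathbb E(1-\cos g_k)\ge0.12\beta N.$$
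Hölder's inequality and (1) give
$$\frac{c_\beta N^2}q\le\mathbb E\|\mathbf w\|_4^4=\sum_{\mathbf k}G_{\mathbf k}\,\mathbb E\prod_{l=1}^4F(g_{k_l}),\qquad G_{\mathbf k}=\sum_j\prod_{l=1}^4\psi_{k_l,j}.$$
Orthogonality gives $\sum_{\mathbf k}G_{\mathbf k}^2=N$, and hence $\sum_{\mathbf k}|G_{\mathbf k}|\le N^{5/2}$. The quadruples whose indices can be matched in equal pairs contribute at most $3\sum_j(\sum_k\psi_{k,j}^2)^2=3N$.

In every other quadruple, some index occurs an odd number of times. By (11), the expected product is $\mathbb E[h\cos\langle\mathbf a,\mathbf z\rangle]$, where $\mathbf z=\sum_l\xi_l\boldsymbol\psi^{(k_l)}$. Negating the $\xi_l$ belonging to that index negates $h$, and turns $\mathbf z$ into a $4$-sparse vector $\mathbf z'$ of the same norm $\lambda\le4$.

Apply the test $M^{-1}\sum_i\cos(\lambda y_i)$ to the plaintexts $\mathbf z/\lambda$ and $\mathbf z'/\lambda$. It shows that
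$$|\mathbb E_{\mathbf a}\cos\langle\mathbf a,\mathbf z\rangle-\mathbb E_{\mathbf a}\cos\langle\mathbf a,\mathbf z'\rangle|\le2e^{\lambda^2\sigma^2/2}{\rm Adv}_1.$$
The expected product thus has absolute value at most $e^8{\rm Adv}_1$. Therefore $c_\beta N^2/q\le3N+e^8N^{5/2}{\rm Adv}_1$, which proves the theorem when $q/N$ is small enough. $\square$

### E. Proof of Lemma 2

Put $E=\|\mathbf x\|^2$, $p=q/N$, and $w_j=x_j^2/(pE)$. Then $0\le w_j\le\delta$ and $\sum_jpw_j=1$. For each version, we will define an entire function $m$ with real coefficients, independent of $\boldsymbol\theta$, such that
$$|m(z)-1|\le C\delta|z|(1+|z|)\le\tfrac12\qquad(|z|\le12R).\tag{13}$$

*1) The translation:* Given (13), expand $\log m(z)=\sum_{j\ge1}\kappa_jz^j$. Cauchy's estimates give $|\kappa_1|\le C\delta$ and $|\kappa_j|\le C\delta(12R)^{2-j}$ for $j\ge2$. Define
$$\Delta_1=\kappa_1+\log E,\qquad\Delta_j=\kappa_j/\rho_j\quad(2\le j\le J).$$
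Since $|\kappa_j|/\rho_j\le C\delta2^{-j}$, the vector $\boldsymbol\Delta$ has the required norm. Write
$$\Theta=\Theta_{\boldsymbol\theta},\qquad\Theta^*=\Theta+\log m+z\log E,\qquad\widetilde\Theta=\Theta_{\boldsymbol\theta+\boldsymbol\Delta}.$$
All three belong to $\mathcal A$ by (5). On $|z|\le2R$, we have $|\Theta^*-\widetilde\Theta|\le C6^{-J}$. By (3) and Lemma 1, $|f_{\Theta^*}-f_{\widetilde\Theta}|\le C\min\{6^{-J},u^{-2}\}$. Integrating and using Lemma 1 again,
$$\|f_{\Theta^*}-\pi_{\widetilde\Theta}\|_1\le CN^{-5}.\tag{14}$$

*2) Gaussian entries:* A ciphertext entry is distributed as $e^{(U-u_0)/2}\sqrt{EV}\,Z+\sigma Z'$. Here $V=\sum_j\eta_jw_j$, where the $\eta_j$ are independent Bernoulli variables of mean $p$. We have $\mathbb EV=1$ and ${\rm Var}\,V\le\delta$. Bernstein's inequality gives $\Pr[|V-1|>s]\le2e^{-s^2/(3\delta)}$ for $0\le s\le1$.

Let $W=\log V$ if $|V-1|\le\frac12$, and $W=0$ otherwise. Under (G), $V=e^W$ except with probability at most $2N^{-3}$. Moreover,
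$$|W-(V-1)|\le2(V-1)^2,\qquad|W|\le\min\{1,2|V-1|\}.$$
Hence $|\mathbb EW|\le2\delta$, and $\Pr[|W|>s]\le2e^{-s^2/(12\delta)}$ for all $s\ge0$. Put $m(z)=\mathbb Ee^{zW}$. For $|z|\le\delta^{-1/2}$,
$$|m(z)-1|\le2\delta|z|+|z|^2\,\mathbb E\big[W^2e^{|zW|}\big]\le C\delta|z|(1+|z|),$$
which gives (13).

By (3), convolving $f_\Theta$ with the distribution of $W+\log E$ gives exactly $f_{\Theta^*}$. By Lemma 1 and (14), the distribution of $U+W+\log E$ is within $CN^{-5}$ of $\pi_{\widetilde\Theta}$. This proves the lemma under (G).

*3) Bipolar entries:* Given $U$, the characteristic function of a noiseless entry at $\lambda$ is $\varphi(v)$, where
$$v=\tfrac12\lambda^2Ee^{U-u_0},\qquad\varphi(v)=\prod_j\Big(1-p\big(1-\cos\sqrt{2vw_j}\big)\Big).$$
The function $\varphi$ is entire. We use $|1-\cos\sqrt{2s}-s|\le|s|^2/5$ for $|s|\le\frac12$, and $|\log(1-\zeta)+\zeta|\le1.2|\zeta|^2$ for $|\zeta|\le0.55$. For complex $|v|\le1/(2\delta)$, they give
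$$|v+\log\varphi(v)|\le2|v|^2\sum_jpw_j^2\le2\delta|v|^2.$$
Write $e^v\varphi(v)=\sum_kd_kv^k$, so that $d_0=1$ and $d_1=0$. Cauchy's estimates at the radii $\sqrt{k/(4\delta)}$ and $1/(5\delta)$ yield, respectively,
$$|d_k|\le\begin{cases}(4e\delta/k)^{k/2},&2\le k\le1/(6\delta),\\(10\delta)^k,&k>1/(6\delta).\end{cases}$$
Using $v^ke^{-v}\le(k/e)^k$ in the first case, we obtain $|d_k|v^ke^{-v}\le2^{-k}$ for all $k$ and $0\le v\le1/(20\delta)$. On this interval,
$$\Big|\varphi(v)-e^{-v}\sum_{k\le J}d_kv^k\Big|\le2^{-J}\le N^{-5}.\tag{15}$$

Define
$$m(z)=1+\sum_{k=2}^J(-1)^kd_k\,z(z-1)\cdots(z-k+1).$$
For $|z|\le12R$ and $k\le J\le1/(6\delta)$, we have $(|z|+k)^2/k\le CR^2$. The modulus of the $k$-th term is therefore at most
$$(4e\delta/k)^{k/2}|z|(|z|+k)^{k-1}\le4e\delta|z|(1+|z|)\,(C\delta R^2)^{(k-2)/2}.$$
Summation gives (13).

Fix $|\lambda|\le R/\sigma$, and put $v(u)=\frac12\lambda^2Ee^{u-u_0}$. Condition (B) ensures $v(u)\le1/(20\delta)$ on the support of $\pi_\Theta$. With $\partial=d/du$,
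$$\partial(\partial-1)\cdots(\partial-k+1)\,e^{-v(u)}=(-v(u))^ke^{-v(u)}.$$
Thus $m(\partial)e^{-v(u)}$ is the approximation in (15), and its absolute value is at most $2$ for all real $u$. By (15), Lemma 1, and integration by parts,
$$\int\pi_\Theta(u)\varphi(v(u))\,du=\int[m(-\partial)f_\Theta](u)\,e^{-v(u)}du+O(N^{-5}).$$
By (3), $m(-\partial)f_\Theta=f_{\Theta+\log m}$. Translating by $\log E$ and applying (14), the right side becomes
$$\int\pi_{\widetilde\Theta}(u)\exp\big(-\tfrac12\lambda^2e^{u-u_0}\big)\,du+O(N^{-5}).$$

Now include the noise. The characteristic functions of the ciphertext entry and of $P_{\boldsymbol\theta+\boldsymbol\Delta}$ differ by at most $CN^{-5}e^{-\sigma^2\lambda^2/2}$ for $|\lambda|\le R/\sigma$, and by at most $2e^{-\sigma^2\lambda^2/2}$ elsewhere. Under (B), $\sigma^{-2}\le q\le N$. By Fourier inversion, the two densities therefore differ by at most $CN^{-5}/\sigma\le CN^{-9/2}$.

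Both distributions have second moment at most $2$. Integrating over $|y|\le N^{3/2}$ and using Chebyshev's inequality outside this interval bounds their total variation distance by $CN^{-3}$. $\square$
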